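\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}{Example}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hank}{\mathcal{H}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}
\title{The number of shifted solves for linear systems that contain a matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear system $(B+f(A))x=b$ is usually solved by a nested iteration or through a larger block system built from a continued fraction for $f$. We determine how many products and shifted solves with $A$ it needs in the worst case, in exact arithmetic. Let $A$ be Hermitian with spectrum in an interval on which $f$ is real, nonconstant, H\"older continuous and suitably scaled. Let $B+f(A)$ be Hermitian with spectrum in $[1/\kappa,1]$, and let $R_n$ be the error of best rational approximation of degree $n$ to $f$. If $\sum R_n^{1/4}<\infty$, the number needed for a small relative error $\eps$ is of order
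\[
\log(1/\eps)\Big(\sqrt\kappa+\sum_{n:\,R_n\ge\eps}\frac1{\log(1/R_n)}\Big),
\]
up to replacing $\eps$ by fixed powers of $\eps$ in the sum. The upper bound is attained by a W-cycle over the degree of the approximation. The lower bound holds for all adaptive and randomized methods which access $A$ only through these operations, with shifts from a closed set off the interval. In particular, linear convergence is possible if and only if $\sum 1/\log(1/R_n)$ is finite. The optimal cost grows like $\log(1/\eps)\log\log(1/\eps)$ for the square root on a positive interval and like $\log(1/\eps)\log\log\log(1/\eps)$ for the exponential. We obtain corresponding bounds for the overlap Dirac equation.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $A=W\diag(\lambda_1,\dots,\lambda_m)W^*$ be Hermitian, with $W$ unitary, and let $f(A)=W\diag(f(\lambda_1),\dots,f(\lambda_m))W^*$. We consider linear systems
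\begin{equation}\label{eq:system}
Kx=b,\qquad K=B+f(A),
\end{equation}
with a second matrix $B$. Examples are fractional diffusion problems with a potential and the overlap Dirac equation of lattice QCD, where $f$ is the sign function. For large $A$ the matrix $f(A)$ cannot be formed, and the work lies in products with $A$ and in solves with shifted matrices $A-\tau I$.

If $B$ is a multiple of the identity, $x$ is the action of a function of $A$ on $b$, and one rational approximation of that function suffices. For general $B$, two kinds of methods are in use. A nested method runs an outer Krylov iteration on \eqref{eq:system} and approximates every product with $f(A)$; see Cundy et al.\ \cite{Cundy}. The other kind replaces $f$ by a continued fraction and solves one block tridiagonal system. This approach was proposed for the overlap operator by Neuberger \cite{Neuberger} and developed in \cite{BKPW,Edwards}. Frommer, Kahl and Tsolakis \cite{FKT} constructed the block matrix for general continued fractions, called it the CF-matrix, and asked for efficient solvers for it, including suitable coarsenings.

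For rational $f$ the block system is exact and of fixed size, so an iterative solver gains digits at a constant cost per digit. For other $f$ the degree must grow with the accuracy. Take the square root on a positive interval, a condition number $\kappa$ for $K$, a tolerance $\eps$, and put $\Lambda=\log(1/\eps)$. The usual estimate for conjugate gradients with a fixed approximant gives $\sqrt\kappa\,\Lambda(\Lambda+\log\kappa)$ operations with $A$, up to a constant. Preconditioning with an approximant of lower degree, as in \cite{Borici,Cundy}, with a fixed error reduction per outer iteration, leads by the same count to $\sqrt\kappa\,\Lambda\log\kappa+\Lambda^2$. The known lower bounds are those for plain positive definite systems, of order $\sqrt\kappa\,\Lambda$; see \cite{NY} and, for randomized methods, \cite{DEM}. To our knowledge it was not known whether the presence of $f$ makes the problem any harder.

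In this paper we close this gap. Let $f$ be real, nonconstant and H\"older continuous on an interval, let $K$ be positive definite, and let $R_n$ be the error of best rational approximation of degree $n$ to $f$. With the scaling of Section~\ref{sec:model}, and provided that $\sum R_n^{1/4}<\infty$, we show that the worst-case number of products and shifted solves is of order
\[
\Lambda\Big(\sqrt\kappa+\sum_{n:\,R_n\ge\eps}\frac1{\log(1/R_n)}\Big)
\]
for small $\eps$, up to replacing $\eps$ by fixed powers of $\eps$ in the sum. The constants depend only on $f$. For the square root this is $\Lambda(\sqrt\kappa+\log\Lambda)$. Thus an ill-conditioned system can be solved with a bounded average number of operations with $A$ per outer iteration. On the other hand, even for $\kappa=4$, no method converges linearly on all systems.

The method behind the upper bound combines known ideas. It is the Newton--Schulz iteration with Chebyshev scaling \cite{PanSchreiber}, run as a recursive preconditioner as in \cite{AV}, with an accuracy that increases from level to level as in Kie{\l}basi\'nski's binary cascade refinement \cite{Kielbasinski}. Bori\c{c}i \cite{Borici} already proposed a two-grid method in the degree for the overlap operator and remarked that it can be applied recursively. Our main contribution is the lower bound, which shows that such a cascade cannot be improved. It covers adaptive and randomized methods that know $B$ completely, but not methods that read the entries of $A$.

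Section~\ref{sec:model} fixes the notation and the cost model. The W-cycle is analyzed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:main} combines the two in Theorem~\ref{thm:main} and treats particular functions, including the sign function.

\section{Rational functions and the cost model}\label{sec:model}
Unless stated otherwise, $A$ is Hermitian with $\spec(A)\subset[-1,1]$, and $f$ is continuous on $[-1,1]$ and scaled so that $|f|\le1/8$. We write $\preceq$ for the Loewner order, and $\Lambda=\log(1/\eps)$ throughout.

For $n\ge0$ let $R_n(f)$ be the least uniform error on $[-1,1]$ of a rational function of type $(n,n)$ with complex coefficients. For a nonincreasing null sequence $\gamma=(\gamma_n)_{n\ge0}$ with $\gamma_0\le1/8$ we put
\[
S_\gamma(\eps)=\sum_{n:\,\gamma_n\ge\eps}\frac1{\log(1/\gamma_n)},
\]
and we write $S_f$ if $\gamma_n=R_n(f)$.

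\begin{definition}\label{def:method}
A \emph{step} takes a vector $w$ and a pole $\tau\in\C\cup\{\infty\}$ and returns $(A-\tau I)^{-1}w$, or $Aw$ if $\tau=\infty$. A \emph{method} receives $B$ and $b$ and obtains information on $A$ only through steps. It may choose $w$ and $\tau$ adaptively and at random, and all other computations are exact and free. Its poles lie in a closed set $\Pi\subset(\C\cup\{\infty\})\setminus[-1,1]$. This set may depend on $f$, on the tolerance and on the bound for the condition number, but not on the individual system or its size.
\end{definition}

A method \emph{solves} \eqref{eq:system} \emph{to accuracy} $\eps$ if its output $\hat x$ satisfies
\begin{equation}\label{eq:accuracy}
\|E(\hat x-x)\|\le\eps\|Ex\|
\end{equation}
with probability at least $2/3$. For positive definite problems we take $E=K^{1/2}$, which gives the energy norm. For the others we take $E=K$, which gives the residual norm.

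\begin{definition}
For real $f$, let $Q_f(\kappa,\eps)$ be the least $q$ such that some method with at most $q$ steps solves to accuracy $\eps$ every system \eqref{eq:system}, of any size, with $B$ Hermitian and $\spec(K)\subset[1/\kappa,1]$.
\end{definition}

A rational function of type $(n,n)$ is a product of $n$ factors of type $(1,1)$, so it can be applied to a vector in $n$ steps. Nested methods are therefore covered by Definition~\ref{def:method}. So are Krylov methods for the CF-matrix $T_n(A)$ of \cite{FKT}. Its Schur complement onto the first block, when it exists, is $r_n(A)$, where $r_n$ is the $n$-th approximant of the continued fraction. The first block of the solution of
\[
\big(T_n(A)+e_1e_1^{\mathsf T}\otimes B\big)y=e_1\otimes b
\]
is then $(B+r_n(A))^{-1}b$. If the blocks of $T_n(A)$ are affine in $A$, a product with this matrix takes at most $n+1$ steps.

\section{A W-cycle over the degree}\label{sec:upper}
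In this section $K$ is any Hermitian matrix with $\spec(K)\subset[1/\kappa,1]$. We build a sequence of approximate inverses $P_j$, each of which calls its predecessor twice and an approximation $K_j$ of $K$ once. The parameters are
\[
\theta=\frac1{2\sqrt\kappa},\qquad \theta_j=(2^j+1)\theta,\qquad \ell_j=\tanh^2\theta_j,\qquad \eta_j=\tfrac14\,8^{-j}e^{-4\theta_j}.
\]

\begin{lemma}\label{lem:cycle}
Let $K_j$ be Hermitian with $0\preceq K-K_j\preceq\eta_jI$, and define
\begin{equation}\label{eq:cycle}
P_0=I,\qquad P_{j+1}=\frac{\ell_{j+1}}{\ell_j}\big((1+\ell_j)P_j-P_jK_jP_j\big).
\end{equation}
Then $\ell_jK^{-1}\preceq P_j\preceq K^{-1}$ and $P_j\preceq4^jI$ for all $j$.
\end{lemma}
\begin{proof}
The claim holds for $j=0$ because $\ell_0\le4\theta^2=1/\kappa$. Assume it for $j$, and put $a=\ell_{j+1}/\ell_j$ and $\delta=4^j\eta_j$. Since $2\theta_j-\theta_{j+1}=\theta$,
\[
\frac{\tanh2\theta_j}{\tanh\theta_{j+1}}-1=\frac{\sinh\theta}{\cosh2\theta_j\,\sinh\theta_{j+1}}\ge\frac{\theta}{2\theta_j}e^{-4\theta_j}\ge\delta .
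\]
As $2\tanh\theta_j=(1+\ell_j)\tanh2\theta_j$, this gives $2/\sqrt a\ge(1+\ell_j)(1+\delta)$ and hence
\begin{equation}\label{eq:scaling}
a(1+\ell_j+\delta)^2\le4 .
\end{equation}
We have $0\preceq P_j(K-K_j)P_j\preceq\eta_jP_j^2\preceq\delta P_j$. The matrices $Y_j=K^{1/2}P_jK^{1/2}$ therefore satisfy
\[
aY_j\big((1+\ell_j)I-Y_j\big)\preceq Y_{j+1}\preceq aY_j\big((1+\ell_j+\delta)I-Y_j\big).
\]
Since $\spec(Y_j)\subset[\ell_j,1]$, the left side is at least $a\ell_jI=\ell_{j+1}I$. By \eqref{eq:scaling}, the right side is at most $I$, and $P_{j+1}\preceq a(1+\ell_j+\delta)P_j\preceq4P_j$.
\end{proof}

While $\theta_j\le1$, each level only needs a few more correct bits of $K$ than the one below it. After that, the factor $e^{-4\theta_j}$ is essentially squared from level to level. These two ranges produce the two terms of the following bound.

\begin{theorem}\label{thm:upper}
Let $\gamma$ be a nonincreasing null sequence with $\gamma_0\le1/8$. Suppose that for each $n\ge0$ a Hermitian matrix $\widetilde K_n$ with $\|K-\widetilde K_n\|\le\gamma_n$ can be applied to a vector in at most $d(n+1)$ steps. Then, for $\eps\le1/4$, the system $Kx=b$ can be solved deterministically to accuracy $\eps$ in at most
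\[
d\,\Lambda\Big(4\sqrt\kappa\Big(1+2\sum_n\gamma_n^{1/4}\Big)+64\,S_\gamma(\eps^{32})\Big)
\]
steps, using at most $4\sqrt\kappa\,\Lambda$ products with the matrices $\widetilde K_n$.
\end{theorem}
\begin{proof}
Let $n_j$ be the least $n$ with $\gamma_n\le\eta_j/2$, and take $K_j=\widetilde K_{n_j}-\frac12\eta_jI$ in Lemma~\ref{lem:cycle}. Let $J$ be the least integer with $2^J\theta\ge\Lambda$. Then $2^J\theta\le2\Lambda$, i.e., $2^J\le4\sqrt\kappa\,\Lambda$. The relative error of $\hat x=P_Jb$ in the energy norm is at most $1-\ell_J\le4e^{-2\theta_J}\le\eps$.

Evaluating $P_Jb$ by \eqref{eq:cycle} applies $K_j$ exactly $2^{J-1-j}$ times. Let $j(n)$ be the least $j$ with $\eta_j/2<\gamma_n$. As $n_j$ is the number of $n$ with $j(n)\le j$,
\[
\sum_{j<J}2^{J-1-j}(n_j+1)\le2^J+\sum_{n:\,j(n)<J}2^{J-j(n)} .
\]
For $j=j(n)<J$ we have $8^{-j-1}e^{-4\theta_j}<\gamma_n$. So either $8^{-j-1}<\gamma_n^{3/4}$, and then $2^{J-j}\le8\sqrt\kappa\,\Lambda\gamma_n^{1/4}$, or $e^{-4\theta_j}<\gamma_n^{1/4}$. In the second case
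\[
\log(1/\gamma_n)<16\theta_j\le32\cdot2^j\theta<32\Lambda ,
\]
so that $\gamma_n>\eps^{32}$ and $2^{J-j}\le64\Lambda/\log(1/\gamma_n)$. Summing over $n$ proves the bound.
\end{proof}

\begin{remark}\label{rem:cf}
Suppose that the approximants $r_n$ of a real continued fraction converge to $f$ geometrically on $[-1,1]$. We can then take $\widetilde K_n=B+r_{d(n+1)}(A)$, with a suitable constant $d$, and $\gamma_n=8^{-n-1}$. If the degree of $r_n$ is $O(n)$, the cycle takes $O(\Lambda(\sqrt\kappa+\log\Lambda))$ steps. Its coarse levels correspond to the leading principal block submatrices of the CF-matrix.
\end{remark}

\section{Lower bounds}\label{sec:lower}
We first reduce arbitrary methods to methods that only form linear combinations. We then construct a system for which an approximation of the solution necessarily contains approximations of many other vectors. An inequality for the Gram matrices of their errors gives the bound.

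\subsection{Reduction to chains of subspaces}
A \emph{triple} $(A,\Gamma,b)$ consists of a Hermitian operator $A$ with spectrum in $[-1,1]$, a Hermitian operator $\Gamma$ with $\Gamma^2=I$, and a unit vector $b$ with $\Gamma b=b$. In all our hard systems $B=\beta I+\lambda\Gamma$ with scalars $\beta,\lambda$. With $s=1/\tau$, a step is equivalent to the map $w\mapsto A(I-sA)^{-1}w$. For $\tau\in\Pi$, the number $s$ ranges over a compact subset of $\C$.

\begin{definition}
A \emph{chain} of length $q$ for a triple is a sequence of subspaces $V_0=\spn\{b\},V_1,\dots,V_q$ with
\[
V_{k+1}=V_k+\spn\{u,\Gamma u\},\qquad u=A(I-sA)^{-1}w,
\]
where $w\in V_k$ and $1/s\in\Pi$ may depend on $k$.
\end{definition}

Hiding a matrix by a random rotation is a standard device; see \cite{Chewi,DEM}. The following version allows for shifted solves and for the known matrix $\Gamma$.

\begin{lemma}\label{lem:reduction}
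Let $(A,\Gamma,b)$ be a triple on $\C^m$, let $K=\beta I+\lambda\Gamma+f(A)$ be nonsingular, and let $x=K^{-1}b$. Suppose that a method with $q$ steps solves to accuracy $\eps$ the systems that belong in the same way to the triples
\[
\big(Z(A\otimes I_N)Z^*,\ \Gamma\otimes I_N,\ Z(b\otimes e_1)\big),
\]
for all $N$ and all unitary $Z$ commuting with $\Gamma\otimes I_N$. Then there are a chain of length $q$ for $(A,\Gamma,b)$ and a vector $y\in V_q$ with $\|E(y-x)\|\le2\eps\|Ex\|$.
\end{lemma}
\begin{proof}
Put $\hat A=A\otimes I_N$ and $\hat\Gamma=\Gamma\otimes I_N$, and let $\mathcal E_\pm$ be the eigenspaces of $\hat\Gamma$. Draw $Z$ from the Haar measure on $U(\mathcal E_+)\times U(\mathcal E_-)$. We sample $Z$ gradually while the method runs, so that after $k$ steps it has been fixed on a $\hat\Gamma$-invariant subspace $W_k$, starting with $W_0=\spn\{b\otimes e_1\}$. Given the past, $Z$ is uniformly distributed among the group elements with the sampled restriction. By invariance of the Haar measure, this remains true whenever we sample the image under $Z$ or $Z^*$ of a vector in $\mathcal E_+$ or $\mathcal E_-$ that is determined by the past.

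When the method submits its next vector $w$, write $w=Zw'+w_++w_-$ with $w'\in W_k$ and $w_\pm\in\mathcal E_\pm\cap(ZW_k)^\perp$. The vectors $Z^*w_\pm$ are independent and uniformly distributed on spheres in $\mathcal E_\pm\cap W_k^\perp$. We sample them as multiples of the projections onto these two spaces of a fresh standard Gaussian vector $z_k$. Then
\begin{equation}\label{eq:fresh}
Z^*w\in W_k+\spn\{z_k,\hat\Gamma z_k\}.
\end{equation}
Let $u=\hat A(I-s\hat A)^{-1}Z^*w$, and let $W_{k+1}$ be the smallest $\hat\Gamma$-invariant space that contains $W_k$, $Z^*w$ and $u$. We sample $Z$ on $W_{k+1}$ and answer with $Zu$. We treat the output $\hat x$ as one more submitted vector, so that it satisfies \eqref{eq:fresh} with $k=q$.

Write $z_k=\sum_{i=1}^me_i\otimes z_{k,i}$. The $m(q+1)$ vectors $z_{k,i}\in\C^N$ are independent standard Gaussian vectors. The projection of $e_1$ onto their span has mean square norm $m(q+1)/N$. For large $N$ there is therefore, with probability above $1/2$, a vector $\psi$ with $\psi^*e_1=1$, $\|\psi\|\le2$ and $\psi^*z_{k,i}=0$ for all $k,i$. Fix an outcome for which $\psi$ exists and the method succeeds.

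The map $\pi=I_m\otimes\psi^*$ satisfies $\pi(X\otimes I_N)=X\pi$ for every $X$, as well as $\pi z_k=0$ and $\|\pi\|\le2$. By \eqref{eq:fresh}, the spaces $V_k=\pi W_k$ form a chain and $y=\pi Z^*\hat x$ lies in $V_q$. The exact solution of the large system is $Z(x\otimes e_1)$, and $E(y-x)=\pi(E\otimes I_N)(Z^*\hat x-x\otimes e_1)$. The claim follows from \eqref{eq:accuracy}.
\end{proof}

The dependence on $\kappa$ now follows from the classical tridiagonal example, split into its odd and even edges as in \cite{ArjevaniShamir}.

\begin{lemma}\label{lem:kappa}
Let $f$ be real with $\max f-\min f=2d>0$, and let $\kappa\ge4$. Then
\[
2Q_f(\kappa,\eps)+1\ge\sqrt{d\kappa}\,\log\frac1{2\eps}.
\]
\end{lemma}
\begin{proof}
Let $m$ be even. Let $\Gamma'$ swap $e_{2i-1}$ and $e_{2i}$ for all $i$, and let $\Gamma$ swap $e_{2i}$ and $e_{2i+1}$ while fixing $b=e_1$ and $e_m$. Choose $A$ as an affine function of $\Gamma'$, with a minimizer and a maximizer of $f$ as eigenvalues, so that $f(A)+d\Gamma'$ is a multiple of $I$. With $\lambda=-d$ and a suitable $\beta$ we get $K=\kappa^{-1}I+d(2I-\Gamma-\Gamma')$, i.e.,
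\begin{equation}\label{eq:energy}
y^*Ky=\kappa^{-1}\sum_j|y_j|^2+d\sum_j|y_{j+1}-y_j|^2 .
\end{equation}
As $d\le1/8$, we have $\spec(K)\subset[1/\kappa,1]$. The entries $x_j$ of the solution are proportional to $\cosh((m+\frac12-j)\vartheta)$, where $2d(\cosh\vartheta-1)=1/\kappa$ and thus $0<\vartheta\le(d\kappa)^{-1/2}$.

Every chain has $V_q\subset\spn\{e_1,\dots,e_{2q+1}\}$. For $y\in V_q$, evaluate \eqref{eq:energy} at $x-y$ and keep only the terms with $j>2q+1$. Their sum, divided by $x^*Kx$, tends to $e^{-2(2q+1)\vartheta}$ as $m\to\infty$. Lemma~\ref{lem:reduction} gives $2\eps\ge e^{-(2q+1)\vartheta}$.
\end{proof}

\subsection{A rank inequality}
The next lemma concerns a matrix that decreases by updates of low rank. It says that coordinate $n$ needs an update in each time interval of length about $w_n$, and that different coordinates cannot share these updates, however different their time scales are. Summation over dyadic time scales is familiar from lower bounds for data structures \cite{PD}. Here it is carried out with determinants.

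\begin{lemma}\label{lem:rank}
Let $1\le w_0\le\dots\le w_N\le\Lambda/4$. Let $G(t)$, $0\le t\le\Lambda$, be Hermitian matrices with indices $0,\dots,N$ which are nonincreasing in $t$ and satisfy
\[
G(t)\succeq e^{-t}I,\qquad G(t)_{nn}\le e^{w_n-t}\quad\text{for all }n .
\]
If $\sum_i\rank(G(t_{i-1})-G(t_i))\le q$ for every partition $(t_i)$ of $[0,\Lambda]$, then
\[
q\ge\frac{\Lambda}{16}\sum_{n=0}^N\frac1{w_n}.
\]
\end{lemma}
\begin{proof}
For $P\succeq P'\succ0$ and $\theta>0$ define
\begin{align*}
\Phi_\theta(P,P')&=\frac1\theta\log\frac{\det P}{\det(e^{-\theta}P+(1-e^{-\theta})P')}\\
&=-\frac1\theta\sum_i\log\big(\mu_i+(1-\mu_i)e^{-\theta}\big),
\end{align*}
where the $\mu_i\in(0,1]$ are the eigenvalues of $P^{-1}P'$. This quantity has three properties.
\begin{enumerate}
\item[(i)] $\Phi_\theta(P,P')\le\rank(P-P')$. Each $\mu_i$ contributes at most $1$, and $\mu_i=1$ contributes $0$.
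\item[(ii)] $\Phi_\theta(P,P')$ is nonincreasing in $\theta$, because $\theta\mapsto-\log(\mu+(1-\mu)e^{-\theta})$ is concave and vanishes at $0$.
\item[(iii)] $\Phi_\theta(P,P'')\le\Phi_\theta(P,P')+\Phi_\theta(P',P'')$ for $P\succeq P'\succeq P''\succ0$.
\end{enumerate}
To see (iii), put $X=e^{-\theta}P'+(1-e^{-\theta})P''$ and $Z=e^{-\theta}(P-P')$. The claim is equivalent to
\[
\frac{\det(P'+Z)}{\det P'}\le\frac{\det(X+Z)}{\det X}.
\]
This holds because $X\preceq P'$ and the right side, which is $\det(I+Z^{1/2}X^{-1}Z^{1/2})$, is nonincreasing in $X$.

Let $G_n(t)$ be the principal submatrix of $G(t)$ with indices $n,\dots,N$. For $\theta\in\{\Lambda,\Lambda/2,\Lambda/4,\dots\}$ put
\[
F_n(\theta)=\sum_{i=1}^{\Lambda/\theta}\Phi_\theta\big(G_n((i-1)\theta),G_n(i\theta)\big),\qquad F_{N+1}=0 .
\]
By (ii) and (iii), $F_n(\theta/2)\ge F_n(\theta)$.

We now compare $F_n$ with $F_{n+1}$. For a positive definite $P$ with indices $n,\dots,N$, the quotient of $\det P$ and the determinant without index $n$ equals $\min\{p^*Pp:p_n=1\}$. It thus lies between $\lambda_{\min}(P)$ and $P_{nn}$. For $G_n(t)$ the quotient is at least $e^{-t}$. For $e^{-\theta}G_n(t)+(1-e^{-\theta})G_n(t+\theta)$ it is at most $2e^{w_n-t-\theta}$. Hence each term of $F_n(\theta)$ exceeds the corresponding term of $F_{n+1}(\theta)$ by at least $(\theta-w_n-\log2)/\theta$. This is at least $1/2$ if $\theta\ge4w_n$.

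Let $\theta^{(n)}$ be the admissible value of $\theta$ in $[4w_n,8w_n)$. These values are nondecreasing in $n$, so
\[
F_n(\theta^{(n)})\ge F_{n+1}(\theta^{(n)})+\frac{\Lambda}{2\theta^{(n)}}\ge F_{n+1}(\theta^{(n+1)})+\frac{\Lambda}{16w_n}.
\]
Sum over $n$ and use $F_0(\theta^{(0)})\le q$, which follows from (i).
\end{proof}

\subsection{Hankel matrices and rational approximation}
The weights $w_n$ will come from a Hankel matrix. Let $U_j$ be the Chebyshev polynomials of the second kind. They are orthonormal for $d\nu=\frac2\pi\sqrt{1-z^2}\,dz$ and satisfy $|U_j|\le j+1$ on $[-1,1]$. For a continuous $g$ with expansion $\sum_{j\ge0}g_jU_j$ let $\Hank=(g_{i+j+1})_{i,j\ge0}$.

We use the theorem of Adamyan, Arov and Krein \cite{AAK}: a compact Hankel matrix with singular values $\sigma_0\ge\sigma_1\ge\dots$ is within $\sigma_n$, in the operator norm, of a bounded Hankel matrix of rank at most $n$. By Kronecker's theorem \cite{Peller}, the entries $a_{i+j}$ of the latter have the form $a_j=u^{\mathsf T}Z^jv$, with a matrix $Z$ of order at most $n$ and spectral radius at most $1$.

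\begin{lemma}\label{lem:hankel}
Let $g:[-1,1]\to\C$ be H\"older continuous. There are a constant $C$ and sequences $\varphi_n\in\ell^1$, one for each $n$ with $R_n(g)>0$, such that the $\Hank\varphi_n$ are orthonormal in $\ell^2$ and $\|\varphi_n\|_1\le CR_n(g)^{-C}$.
\end{lemma}
\begin{proof}
Let $D=\diag(1,2,3,\dots)$. The columns of $\Hank$ are bounded in $\ell^2$, so $\Hank D^{-1}$ is a Hilbert--Schmidt operator. Let $s_0\ge s_1\ge\dots$ be its singular values, with right singular vectors $\psi_n$. For $s_n>0$ put $\varphi_n=D^{-1}\psi_n/s_n$. Then the $\Hank\varphi_n$ are orthonormal and $\|\varphi_n\|_1\le2/s_n$. It remains to show that $R_n(g)\le Cs_n^{a/8}$, where $a\le1$ is the H\"older exponent.

For $0<r<1$ let $g^{[r]}=\sum r^jg_jU_j$. This is the integral of $g$ against the kernel $k_r(z,y)=\sum r^jU_j(z)U_j(y)$. The kernel is nonnegative: for $z=\cos t$ and $y=\cos t'$ with $t,t'\in[0,\pi]$, the product $4r\sin t\sin t'\,k_r(z,y)$ is the Poisson kernel at $t-t'$ minus the Poisson kernel at $t+t'$. The kernel has integral $1$, and
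\[
\int(z-y)^2k_r(z,y)\,d\nu(y)=(1-r)^2z^2+\tfrac14(1-r^2)\le2(1-r).
\]
Jensen's inequality gives $\|g-g^{[r]}\|_\infty\le C(1-r)^{a/2}$.

With $\Delta=\diag(1,r,r^2,\dots)$, the Hankel matrix $(r^{i+j}g_{i+j+1})$ is equal to $\Delta(\Hank D^{-1})D\Delta$, and $\|D\Delta\|\le1/(1-r)$. By the two theorems just quoted, there is a sequence $a_j=u^{\mathsf T}Z^jv$, with $Z$ of order at most $n$, such that $|a_j-r^jg_{j+1}|\le s_n/(1-r)$ for all $j$. The function
\[
g_0+\sum_{j\ge0}r^{j+2}a_jU_{j+1}(z)=g_0+r^2u^{\mathsf T}(2zI-rZ)(I-2zrZ+r^2Z^2)^{-1}v
\]
is rational of type $(n,n)$. It differs from $g^{[r^2]}$ by at most $\frac{s_n}{1-r}\sum_j(j+2)r^j$. Therefore
\[
R_n(g)\le C(1-r)^{a/2}+2s_n(1-r)^{-3}.
\]
If $0<s_n<1$, take $1-r=s_n^{1/4}$. If $s_n=0$, let $r\to1$. If $s_n\ge1$, use $R_n(g)\le\|g\|_\infty$.
\end{proof}

\subsection{A system on the binary tree}
Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in two letters. Let $b$ be the empty word, and let $L$ and $M$ be the isometries that put the first and the second letter, respectively, in front of a word. Then $\mathcal F=\C b\oplus L\mathcal F\oplus M\mathcal F$. We use the triple
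\begin{equation}\label{eq:tree}
A=\tfrac12(L+L^*),\qquad \Gamma=LM^*+ML^*+bb^*,\qquad b .
\end{equation}
Note that $\Gamma L=M$ and $\Gamma M=L$. Operators of this kind, and product formulas for their resolvents like the one below, are well known in free probability \cite{VDN}.

\begin{lemma}\label{lem:chain}
Every chain for \eqref{eq:tree} has the form $V_k=\C b\oplus LX_k\oplus MX_k$, where $X_0=\{0\}$ and $X_{k+1}=X_k+\spn\{(I-sA)^{-1}w\}$, with the data $s,w$ of the step. Moreover,
\[
X_k=\{p\in V_k:Ap\in V_k\},\qquad L^*X_k\subset X_k,\qquad M^*X_{k+1}\subset X_k .
\]
\end{lemma}
\begin{proof}
Assume by induction that $V_k$ has this form and that $X_k\subset V_k$. Then $L^*V_k=M^*V_k=X_k$, so $V_k$ and $X_k$ are invariant under $L^*$ and $M^*$. For $p\in V_k$, the condition $Ap\in V_k$ is thus equivalent to $Lp\in V_k$, i.e., to $p\in X_k$.

Write $s=2\zeta/(1+\zeta^2)$ with $|\zeta|<1$. Then
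\[
(1+\zeta^2)(I-sA)=(I-\zeta L^*)(I-\zeta L).
\]
For $p=(I-sA)^{-1}w$ it follows that $w'=(I-\zeta L)p$ lies in $V_k$. From $p=w'+\zeta Lp$ we get
\[
2Ap=(1+\zeta^2)Lp+L^*w'+\zeta w' .
\]
Hence $V_{k+1}=V_k+\spn\{Lp,Mp\}$. Finally, $p=w'+\zeta Lp\in V_{k+1}$ and $M^*p=M^*w'\in X_k$.
\end{proof}

We next choose $B=\beta I+\lambda\Gamma$ such that the solution is explicit. Let $f$ be nonconstant and possibly complex valued. Let $\omega,\chi\in\C$ be such that $\omega+f$ has no zero and
\[
g=\frac{\chi}{\omega+f}=\sum_{j\ge0}g_jU_j\quad\text{satisfies}\quad g_0=1 .
\]
Put $\sigma=(\sum_{j\ge1}|g_j|^2)^{1/2}>0$. We call the pair $(\beta,\lambda)$ \emph{admissible} if, for such $\omega,\chi$ and some $\alpha\ne0$,
\begin{equation}\label{eq:admissible}
|\alpha|\sigma<1,\qquad\lambda(\alpha-\alpha^{-1})=\chi,\qquad\beta=\omega-\lambda\alpha,
\end{equation}
and if the operators $\beta I+\lambda\Gamma+f(A)$ have uniformly bounded inverses over all triples.

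\begin{lemma}\label{lem:solution}
Let $(\beta,\lambda)$ be admissible. There are $\xi\in\ker L^*$ and $h\ne0$ with
\[
\xi=b+\alpha Mh,\qquad h=\sum_{j\ge0}g_{j+1}L^j\xi ,
\]
and $\xi+Lh$ is a nonzero multiple of the solution for the triple \eqref{eq:tree}. For a chain put $d_k=\dist(h,X_k)$, with $X_{-1}=\{0\}$. For $\varphi\in\ell^1$ put $y_\varphi=\sum_j\varphi(j)(L^*)^jh$. Then
\begin{equation}\label{eq:sandwich}
|\alpha|\,\|\Hank\varphi\|_2\,d_{k-1}\le\dist(y_\varphi,X_k)\le\|\varphi\|_1\,d_k .
\end{equation}
\end{lemma}
\begin{proof}
The spaces $L^j\ker L^*$ are mutually orthogonal. So $\xi\mapsto\alpha M\sum g_{j+1}L^j\xi$ maps $\ker L^*$ into itself with norm $|\alpha|\sigma<1$, and $\xi$ exists. Also $\|h\|=\sigma\|\xi\|>0$.

The three-term recurrence gives $U_j(A)\xi=L^j\xi$, so $\tilde x=\xi+Lh$ equals $g(A)\xi$ and $(\omega I+f(A))\tilde x=\chi\xi$. Furthermore,
\[
\Gamma\tilde x=b+\alpha Lh+Mh=b+\alpha(\tilde x-\xi)+\alpha^{-1}(\xi-b).
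\]
With \eqref{eq:admissible} we obtain $K\tilde x=\lambda(1-\alpha^{-1})b$. The factor is nonzero because $\chi\ne0$.

The upper bound in \eqref{eq:sandwich} holds because $L^*$ is a contraction that leaves $X_k$ invariant. For the lower bound note that $y_\varphi=\sum_i(\Hank\varphi)_iL^i\xi$, so that
\[
M^*(L^*)^iy_\varphi=(\Hank\varphi)_iM^*\xi=\alpha(\Hank\varphi)_ih .
\]
If $p\in X_k$, then $M^*(L^*)^ip\in X_{k-1}$ by Lemma~\ref{lem:chain}. The isometries $L^iM$ have mutually orthogonal ranges, and therefore
\[
\|y_\varphi-p\|^2\ge\sum_i\|M^*(L^*)^i(y_\varphi-p)\|^2\ge|\alpha|^2\|\Hank\varphi\|_2^2\,d_{k-1}^2 . \qedhere
\]
\end{proof}

Lemma~\ref{lem:reduction} applies to finite matrices only. Let $A_N$ be the compression of $A$ to the span of the words of length at most $N$, extended by zero. This span is invariant under $\Gamma$, so $(A_N,\Gamma,b)$ restricts to a finite triple. As $N\to\infty$, $A_N$ converges strongly to $A$. Subspaces are said to converge if their orthogonal projections converge in norm.

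\begin{lemma}\label{lem:limit}
For each $N$ let $(V_k^N)$ be a chain of length $q$ for $(A_N,\Gamma,b)$. Then a subsequence of the spaces $V_q^N$ converges to the last space of a chain of length at most $q$ for \eqref{eq:tree}.
\end{lemma}
\begin{proof}
We pass to subsequences freely. Delete all steps that do not enlarge the space; we may assume that the chains still have a common length. Suppose by induction that $V_k^N\to V_k$, where $V_k$ belongs to a chain with $\dim X_k=k$.

Let $Y^N$ be the span of the vectors $p=(I-sA_N)^{-1}w$ from the first $k$ steps. They are linearly independent, because each $A_Np$ enlarged the chain. Both $A_Np$ and $p=w+sA_Np$ lie in $V_k^N$. A subsequence of the $Y^N$ thus converges to a $k$-dimensional space $Y\subset V_k$ with $AY\subset V_k$. By Lemma~\ref{lem:chain}, $Y=X_k$.

Let $s_N,w_N$ be the data of the next step. Adding to $w_N$ an element of $(I-s_NA_N)Y^N$ does not change $V_{k+1}^N$. So we may take $w_N$ to be a unit vector orthogonal to that space. By compactness, $s_N\to s$ with $1/s\in\Pi$, and $w_N\to w\in V_k$, a unit vector orthogonal to $(I-sA)X_k$. The step with data $s,w$ then gives $\dim X_{k+1}=k+1$. In other words, $u=A(I-sA)^{-1}w$ and $\Gamma u$ are linearly independent modulo $V_k$. Since $A_N(I-s_NA_N)^{-1}w_N\to u$, it follows that $V_{k+1}^N\to V_{k+1}$.
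\end{proof}

\begin{theorem}\label{thm:lower}
Let $f:[-1,1]\to\C$ be nonconstant and H\"older continuous with $|f|\le1/8$, and let $(\beta,\lambda)$ be admissible. There are $c,\eps_0>0$, depending only on $f,\beta,\lambda$, with the following property. If $\eps\le\eps_0$ and a method with $q$ steps solves $(\beta I+\lambda\Gamma+f(A))x=b$ to accuracy $\eps$ for all finite triples, then
\[
q\ge c\,\Lambda\,S_f(\eps^c).
\]
\end{theorem}
\begin{proof}
The operators $\beta I+\lambda\Gamma+f(A_N)$ converge strongly and have uniformly bounded inverses. So the solutions $x_N$ of the truncated systems converge to the solution $x$ for \eqref{eq:tree}. By Lemma~\ref{lem:reduction} there are chains with $\dist(x_N,V_q^N)\le C\eps$. By Lemma~\ref{lem:limit}, after padding with steps with $w=0$, there is a chain for \eqref{eq:tree} with $\dist(x,V_q)\le C\eps$. As $L^*x$ is a nonzero multiple of $h$ and $L^*V_q=X_q$, we get $d_q\le C'\eps d_0$. For small $\eps$ this implies $d_q^2\le e^{-\Lambda}d_0^2$.

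The function $g$ is H\"older continuous and bounded away from zero. If $r$ approximates $g$ within $\frac12\min|g|$, then $\chi/r-\omega$ approximates $f$ with at most a constant times that error. Hence $R_n(f)\le CR_n(g)$ for all $n$. Since $R_n(f)\le1/8$, Lemma~\ref{lem:hankel} provides a constant $C_1\ge1$ and sequences $\varphi_n$ with orthonormal $\Hank\varphi_n$ and
\[
\|\varphi_n\|_1^2/|\alpha|^2\le e^{w_n},\qquad w_n=C_1\log(1/R_n(f)).
\]
We keep the finitely many $n$ with $w_n\le\Lambda/4$.

For $0\le t\le\Lambda$ let $k(t)\le q$ be the least $k\ge0$ with $d_k^2\le e^{-t}d_0^2$. Then $d_{k(t)-1}^2\ge e^{-t}d_0^2$. Let $G(t)$ be the Gram matrix of the components of the vectors $y_{\varphi_n}/(|\alpha|d_0)$ orthogonal to $X_{k(t)}$. The lower bound in \eqref{eq:sandwich}, applied to all linear combinations of the $\varphi_n$, gives $G(t)\succeq e^{-t}I$. The upper bound gives $G(t)_{nn}\le e^{w_n-t}$. For $t\le t'$, the difference $G(t)-G(t')$ is positive semidefinite of rank at most $k(t')-k(t)$. Lemma~\ref{lem:rank} yields
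\[
q\ge\frac{\Lambda}{16C_1}\,S_f\big(\eps^{1/(4C_1)}\big). \qedhere
\]
\end{proof}

\section{Optimal cost and examples}\label{sec:main}
\subsection{Positive definite systems}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f:[-1,1]\to[-\frac18,\frac18]$ be nonconstant and H\"older continuous. There are $c,\eps_0>0$, depending only on $f$, such that for all $\kappa\ge4$ and $\eps\le\eps_0$
\[
Q_f(\kappa,\eps)\ge c\,\log(1/\eps)\big(\sqrt\kappa+S_f(\eps^c)\big).
\]
If in addition $\sum_nR_n(f)^{1/4}<\infty$, then, with $C$ depending only on $f$,
\[
Q_f(\kappa,\eps)\le C\,\log(1/\eps)\big(\sqrt\kappa+S_f(\eps^{32})\big).
\]
The upper bound is attained by a deterministic method that uses $B$ only in at most $4\sqrt\kappa\log(1/\eps)$ products.
\end{theorem}
\begin{proof}
Let $r_n$ be a best approximation of type $(n,n)$. The upper bound is Theorem~\ref{thm:upper} with $\widetilde K_n=B+\frac12(r_n(A)+r_n(A)^*)$ and $d=2$.

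For the lower bound take $\omega=1/2$ and $\alpha=-1/4$. Then $\chi\in[3/8,5/8]$ and $3/5\le g\le5/3$, so $|\alpha|\sigma<1$. By \eqref{eq:admissible}, $0<\lambda=4\chi/15\le1/6$ and $\beta=1/2+\lambda/4$. For every triple, $\beta I+\lambda\Gamma+f(A)$ then has its spectrum in $[1/4,1]$. So $(\beta,\lambda)$ is admissible, and these systems are allowed for every $\kappa\ge4$. Now take the mean of the bounds from Theorem~\ref{thm:lower} and Lemma~\ref{lem:kappa}.
\end{proof}

\begin{corollary}
Let $f:[-1,1]\to[-\frac18,\frac18]$ be nonconstant and H\"older continuous, and fix $\kappa\ge4$. Then $Q_f(\kappa,\eps)=O(\log(1/\eps))$ as $\eps\to0$ if and only if
\[
\sum_{n:\,R_n(f)>0}\frac1{\log(1/R_n(f))}<\infty .
\]
\end{corollary}
\begin{proof}
If the series diverges, then $S_f(\eps^c)\to\infty$. If it converges, $S_f$ is bounded. Its terms are monotone and hence $o(1/n)$. So $R_n(f)$ decays faster than geometrically, and the upper bound applies.
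\end{proof}

\begin{example}[Standard functions]
After an affine change of variable and a scaling, Theorem~\ref{thm:main} gives the following orders.
\begin{center}
\begin{tabular}{lll}
\hline
$f$ & $\log(1/R_n)$ & $Q_f(\kappa,\eps)$\\
\hline
rational, nonconstant & $\infty$ for large $n$ & $\Lambda\sqrt\kappa$\\
$e^z$ on $[-1,1]$ & $n\log n$ & $\Lambda(\sqrt\kappa+\log\log\Lambda)$\\
$z^{\pm1/2}$ on $[a,1]$, $0<a<1$ & $n$ & $\Lambda(\sqrt\kappa+\log\Lambda)$\\
$z^s$ on $[0,1]$, $0<s<1$ & $\sqrt n$ & $\Lambda(\sqrt\kappa+\Lambda)$\\
\hline
\end{tabular}
\end{center}
The three approximation rates are due to Braess \cite{Braess}, Zolotarev (see \cite{BraessBook}) and Stahl \cite{Stahl}. They are stated there for real approximants. Taking the real part at most doubles the degree, so the orders are the same for complex ones. In each row the order of $S_f(\eps)$ is unchanged when $\eps$ is replaced by a fixed power, so the two bounds match.

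In the second and third row, polynomial approximation achieves the same order of $\log(1/R_n)$. These two orders of $Q_f$ therefore also hold if only products with $A$ are allowed. For the third row, Remark~\ref{rem:cf} shows that truncating a geometrically convergent continued fraction is a coarsening of optimal order.
\end{example}

\subsection{The overlap Dirac equation}
In the form used in \cite{Cundy}, the overlap equation with mass parameter $\mu$ reads
\[
Dx=b,\qquad D=\rho\,\Gamma_5+\sign(H),\qquad\rho=\frac{1+\mu}{1-\mu}.
\]
Here $\Gamma_5$ is a known Hermitian involution, and $H$ is Hermitian with spectrum in $[-1,-\delta]\cup[\delta,1]$. Let $Q(\delta,\mu,\eps)$ be the least number of products with $H$ for which some randomized method reaches a relative residual $\eps$, with probability at least $2/3$, for all such $\Gamma_5$, $H$ and $b$. No lattice structure is assumed.

\begin{theorem}
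There are absolute constants $c,C,\eps_0>0$ such that for $0<\delta\le1/2$, $0<\mu\le1/8$ and $\eps\le\eps_0$
\[
c\,\frac{\Lambda}{\delta\mu}\le Q(\delta,\mu,\eps)\le C\,\frac\Lambda\delta\Big(\frac1\mu+\log\Lambda\Big).
\]
In particular, $Q$ is of order $\Lambda/(\delta\mu)$ whenever $\log\Lambda\le1/\mu$. For fixed $\delta$ and $\mu$, it is of order $\Lambda\log\Lambda$ as $\eps\to0$.
\end{theorem}
\begin{proof}
For $\eta\le1/2$, the sign function can be approximated within $\eta$ on the two intervals by a real polynomial of degree $O(\delta^{-1}\log(1/\eta))$; see \cite{GSLW}. The matrix $K=D^2/(\rho+1)^2$ has its spectrum in $[\mu^2,1]$, and its energy norm is proportional to the residual norm for $D$. Theorem~\ref{thm:upper} applies to the normal equations with $\gamma_n=8^{-n-1}$ and $d=O(1/\delta)$. We compute their right-hand side with $\eta=\mu\eps/2$, which changes the relative residual by at most $\eps/4$, and solve them to accuracy $\eps/2$. This proves the upper bound.

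For the lower bounds let $\spec(A)\subset[-1,1]$, let $Y$ be unitary, and put
\[
F=\delta I+i\sqrt{1-\delta^2}\,A,\qquad H=\begin{bmatrix}0&F^*\\F&0\end{bmatrix},\qquad\Gamma_5=\begin{bmatrix}0&Y^*\\Y&0\end{bmatrix}.
\]
The diagonal blocks of $D$ vanish, and its lower left block is $\rho Y+\phi(A)$, where
\[
\phi(z)=\frac{1+i\zeta}{\sqrt{1+\zeta^2}},\qquad\zeta=\frac{\sqrt{1-\delta^2}}{\delta}\,z .
\]
A method with $q$ products with $H$ thus solves $(\rho Y+\phi(A))x=b$ to accuracy $\eps$ with $2q$ products with $A$. On $[-1,1]$ we have $|\phi|=1$, $\operatorname{Re}\phi>0$ and $\phi(-z)=\overline{\phi(z)}$.

First take $Y=-I$ and $\Gamma=I$, so that chains lie in Krylov spaces. By Lemma~\ref{lem:reduction}, for every finitely supported probability measure on $[-1,1]$ there is a polynomial $p$ of degree at most $2q$ for which $e=1-p\,(\phi-\rho)$ has $L^2$ norm at most $2\eps$. The best uniform error from a finite-dimensional space is the supremum of the best $L^2$ errors over these measures, by the minimax theorem. So there is one $p$ with $|e|\le2\eps$ on $[-1,1]$. There $|p|\le2/(\rho-1)\le1/\mu$, and Bernstein's inequality gives $|p(z)|\le\mu^{-1}\exp(2q|z|)$ for all complex $z$.

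Put $\zeta_0=2\mu/(1+\mu^2)$ and consider the half disc $|\zeta|\le2\zeta_0\le1/2$, $\operatorname{Im}\zeta\le0$. On it, $|z|\le5\delta\mu$ and $|\phi-\rho|\le C\mu$, so $|e|\le C\exp(10q\delta\mu)$. On its diameter $|e|\le2\eps$. At $\zeta=-i\zeta_0$ we have $\phi=\rho$ and $e=1$. The harmonic measure $\vartheta$ of the diameter at this point is an absolute constant. The two-constants theorem gives $0\le\vartheta\log(2\eps)+\log C+10q\delta\mu$, which is the stated lower bound.

Now fix $\delta$ and $\mu$ and take $Y=i\Gamma$, i.e., $\beta=0$ and $\lambda=i\rho$. We check that this pair is admissible for $\phi$. The inverses are bounded by $1/(\rho-1)$. For $\omega\ge1$ the number $\chi=(\int(\omega+\phi)^{-1}d\nu)^{-1}$ is real and positive. The function $\omega(\chi-\omega)$ equals $1$ at $\omega=1$, since $\operatorname{Re}(1+\phi)^{-1}=1/2$. It tends to infinity with $\omega$, since $\chi-\omega\to\int\phi\,d\nu>0$. So it equals $\rho^2$ for some $\omega>1$, and $\alpha=\omega/(i\rho)$ satisfies the two equations in \eqref{eq:admissible}. Integrating $|g|^2=|\phi g|^2=|\chi-\omega g|^2$ gives
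\[
(\omega^2-1)\sigma^2=1-\rho^4/\omega^2<1-1/\omega^2 .
\]
Hence $\omega\sigma<1$ and $|\alpha|\sigma<1$.

Finally, $\frac12(\phi(z)+\phi(-z))=\delta t^{-1/2}$ with $t=\delta^2+(1-\delta^2)z^2$. The even part of a rational function of type $(n,n)$ in $z$ is of type $(n,n)$ in $t$. By Zolotarev's result for $t^{-1/2}$ on $[\delta^2,1]$, we therefore have $R_n(\phi)\ge\exp(-C_\delta(n+1))$. Theorem~\ref{thm:lower}, applied to the system divided by $8$, gives $q\ge c_{\delta,\mu}\Lambda\log\Lambda$ for small $\eps$.
\end{proof}

\section{Conclusion and Outlook}
For positive definite systems $(B+f(A))x=b$ and the functions of Theorem~\ref{thm:main}, the worst-case number of products and shifted solves is governed by the rational approximation errors of $f$. Beyond the cost $\sqrt\kappa\log(1/\eps)$ of the outer iteration, the $n$-th pole has to be paid for about once each time the error is reduced by a factor $R_n$. A W-cycle over the degree achieves this, and no nested or extended formulation that accesses $A$ in the same way does essentially better.

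Several questions remain. For the overlap equation with $\log\log(1/\eps)>1/\mu$, we have not shown that the factor $1/\delta$ in front of $\Lambda\log\Lambda$ is necessary. The analysis of the cycle assumes exact arithmetic, and we have not tested it numerically. Methods that use the entries of $A$, such as the incomplete factorizations tried in \cite{FKT} or a coarsening in space, lie outside our model. Whether they can converge linearly on structured problems is open.

\begin{thebibliography}{99}
\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov, M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, Math. USSR Sb. 15 (1971) 31--73.
\bibitem{ArjevaniShamir} Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, in: Advances in Neural Information Processing Systems 28, 2015.
\bibitem{AV} O. Axelsson, P.~S. Vassilevski, Algebraic multilevel preconditioning methods I, Numer. Math. 56 (1989) 157--177.
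\bibitem{Borici} A. Bori\c{c}i, Chiral fermions and multigrid, arXiv:hep-lat/9907003.
\bibitem{BKPW} A. Bori\c{c}i, A.~D. Kennedy, B.~J. Pendleton, U. Wenger, The overlap operator as a continued fraction, arXiv:hep-lat/0110070.
\bibitem{Braess} D. Braess, On the conjecture of Meinardus on rational approximation of $e^x$, II, J. Approx. Theory 40 (1984) 375--379.
\bibitem{BraessBook} D. Braess, Nonlinear Approximation Theory, Springer, 1986.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, J. ACM 71 (2024).
\bibitem{Cundy} N. Cundy, J. van den Eshof, A. Frommer, S. Krieg, Th. Lippert, K. Sch\"afer, Numerical methods for the QCD overlap operator: III. Nested iterations, arXiv:hep-lat/0405003.
\bibitem{DEM} M. Derezi\'nski, E.~N. Epperly, R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{Edwards} R.~G. Edwards, B. Jo\'o, A.~D. Kennedy, K. Orginos, U. Wenger, Comparison of chiral fermion methods, arXiv:hep-lat/0510086.
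\bibitem{FKT} A. Frommer, K. Kahl, M. Tsolakis, Matrix functions via linear systems built from continued fractions, arXiv:2109.03527.
\bibitem{GSLW} A. Gily\'en, Y. Su, G.~H. Low, N. Wiebe, Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics, arXiv:1806.01838.
\bibitem{Kielbasinski} A. Kie{\l}basi\'nski, Iterative refinement for linear systems in variable-precision arithmetic, BIT 21 (1981) 97--103.
\bibitem{NY} A.~S. Nemirovsky, D.~B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Neuberger} H. Neuberger, Overlap lattice Dirac operator and dynamical fermions, Phys. Rev. D 60 (1999) 065006.
\bibitem{PanSchreiber} V. Pan, R. Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, SIAM J. Sci. Stat. Comput. 12 (1991) 1109--1130.
\bibitem{PD} M. P\u{a}tra\c{s}cu, E.~D. Demaine, Logarithmic lower bounds in the cell-probe model, SIAM J. Comput. 35 (2006) 932--963.
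\bibitem{Peller} V.~V. Peller, Hankel Operators and Their Applications, Springer, 2003.
\bibitem{Stahl} H. Stahl, Best uniform rational approximation of $x^\alpha$ on $[0,1]$, Acta Math. 190 (2003) 241--306.
\bibitem{VDN} D.~V. Voiculescu, K.~J. Dykema, A. Nica, Free Random Variables, American Mathematical Society, 1992.
\end{thebibliography}

\end{document}
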